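# A Short Proof of Strong Regret and Violation Bounds in Constrained Tree-Form Sequential Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong regret and strong violation evaluate a constrained learner without letting good episodes offset bad ones. For Constrained Tree-Form Sequential Decision Making (CTFSDM) problems, Pocelli's thesis states that an efficient primal-dual algorithm keeps both metrics within $\widetilde{\mathcal O}(\sqrt{H^2m|X||A|T/\rho})$, where $m$ is the number of constraints and $\rho$ is the feasibility margin.

This work proves that guarantee from three elementary lemmas, in the sharper form $\widetilde{\mathcal O}(\sqrt{H|X||A|T})$. The proof uses no duality theorem, no strict feasibility and no adversarial bandit result. The algorithm is simplified together with the proof, and it still needs neither linear programs nor knowledge of the tree. Some change is necessary: the stated dependence on $\rho$ and $|X|$ is shown to fail for the original algorithm, for which a corrected bound is given.

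**Keywords:** Online Learning, Game Theory, Constrained Optimization, Level Methods

# 1 | Introduction

An agent acting under partial information must often maximize its reward while keeping several expected costs below given thresholds. When the costs describe safety, an unsafe episode cannot be undone by a cautious one. Performance is then measured by the *strong* regret $R_T$ and the *strong* violation $V_T$, which add up only the positive shortfalls.

The main result of Pocelli [11, Theorems 5.1 and 5.2] concerns a primal-dual algorithm for unknown trees, called CPD-FTRL. It states that, with probability $1-\mathcal O(\delta)$,

$$R_T,\;V_T\;\le\;\widetilde{\mathcal O}\left(\sqrt{\frac{H^2m}{\rho}\,|A||X|\,T\log\frac1{4\delta}}\right).\tag{1.1}$$

The analysis has thirteen lemmas, three estimators and separate arguments for the two metrics. It also imports strong duality and the regret bound of Adaptive FTRL [5].

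The present proof starts from the observation that strong regret is the strong violation of one more constraint, whose threshold is unknown. If the threshold were known, passing the most violated constraint to a no-regret learner would bound both metrics at once. The threshold is therefore guessed from below, and it is raised whenever the accumulated violation proves the guess too low. Two applications of one regret inequality show that the guess never overshoots and is rarely raised.

Bound (1.1) is proved here for the resulting algorithm, called CPD-CFR, and not for CPD-FTRL. For CPD-FTRL as written, (1.1) is false (Proposition 2).

The paper is organized as follows:

- Section 2 fixes the setting.
- Section 3 discusses earlier work and the origin of each ingredient.
- Section 4 contains the algorithm, the main theorem and its complete proof.
- Section 5, which the main proof does not use, examines CPD-FTRL.
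- Section 6 concludes.

# 2 | Preliminaries

The model is that of [11]. Throughout, $[n]:=\{1,\dots,n\}$ and $[y]^+:=\max\{0,y\}$. Inequalities between vectors and positive parts of vectors are entrywise.

## 2.1. Tree-Form Sequential Decision Making problems

Each of $T$ episodes has $H$ steps. At each step the agent observes an information set $x\in X$ and chooses an action $a\in A_x\subseteq A$. It then receives a stochastic reward and $m\ge1$ stochastic costs, all in $[0,1]$. The environment has the same law in every episode. A pair $\sigma=(x,a)$ is a *sequence*, and there are at most $d:=|X||A|$ sequences.

By perfect recall, each $x$ has a depth $h(x)\in[H]$ and a parent sequence $p_x$, with $p_x=\varnothing$ at depth one. Let $C(\sigma):=\{x:p_x=\sigma\}$. Policies are written in sequence form:

$$\pi(\varnothing)=1,\qquad \pi(x,a)=\pi(p_x)\,\pi(a\mid x).$$

These vectors form a convex set $\Pi$.

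Under $\pi$, the sequence $(x,a)$ is visited with probability $\pi(x,a)\theta(x)$, where $\theta(x)$ is the contribution of the environment. Setting $\theta(x,a):=\theta(x)$, it holds:

$$\sum_{x'\in C(x,a)}\theta(x')=\theta(x)\quad\text{if }h(x)<H,\qquad\qquad \pi^\top\theta=H\quad\forall\pi\in\Pi.\tag{2.1}$$

## 2.2. Learning in Constrained environments

Let $r^*(\sigma)$ be $\theta(\sigma)$ times the mean reward of a visit to $\sigma$, and define $g_i^*(\sigma)$ likewise for cost $i$. Thus $0\le r^*,g_i^*\le\theta$, and a policy has expected reward $\pi^\top r^*$ and expected costs $\pi^\top g_i^*$.

Given thresholds $\alpha_i\in[0,H]$, a policy is *safe* if $\pi^\top g_i^*\le\alpha_i$ for all $i\in[m]$. A safe policy is assumed to exist. Let $\pi^*$ be a safe policy of largest reward, denoted by $\mathrm{OPT}$. If $\pi_t$ is played in episode $t$, then

$$R_T:=\sum_{t=1}^T\big[\mathrm{OPT}-\pi_t^\top r^*\big]^+,\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T\big[\pi_t^\top g_i^*-\alpha_i\big]^+.$$

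The feasibility margin is $\rho:=\max_{\pi\in\Pi}\min_{i\in[m]}(\alpha_i-\pi^\top g_i^*)\in[0,H]$.

As in [11], the agent knows $T$, $H$, the thresholds and the sizes $|X|,|A|$. It knows neither the tree nor any distribution. Unlike in [11], it does not need to know $\rho$.

# 3 | Related works

## 3.1. Online CMDPs

For Constrained Markov Decision Processes (CMDPs), Efroni et al. [4] obtain $\widetilde{\mathcal O}(\sqrt T)$ strong bounds by solving a linear program in each episode. Müller et al. [10] reach $\widetilde{\mathcal O}(T^{0.93})$ with a primal-dual method. Stradi et al. [12] reach $\widetilde{\mathcal O}(\sqrt T)$ by combining an adversarial bandit learner with multipliers in $\{0,(H+1)/\rho\}$, and this is the scheme that [11] transfers to trees. Zhou [15] removes strict feasibility in linear CMDPs with a single constraint, by bisecting on its multiplier in every episode.

## 3.2. Online Learning in Games and Sequential Decision Making problems

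Bernasconi et al. [2] obtain $\widetilde{\mathcal O}(\sqrt T)$ bounds in constrained trees by linear programming. Without constraints, adversarial bandit regret on unknown trees is bounded by Fiegel et al. [5] and, with the optimal dependence on $H$, by Zhang [14].

The primal learner used here needs only full information. It is Counterfactual Regret minimization (CFR) [16] with the regret matching$^+$ rule [7, 13], and Lemma 2 is its known analysis, reproduced in full. CFR was applied to known constrained games by Davis et al. [3].

Estimating $g_i^*$ directly, without a transition model, is already done in the dual step of [11]. Lemma 1 does so with Freedman's exponential martingale argument [6].

## 3.3. Level methods

Solving a feasibility problem by passing violated constraints to a no-regret learner is classical; see Hazan [8]. Turning the objective into a constraint with an increasing threshold goes back to Lemaréchal, Nemirovskii and Nesterov [9]. Aravkin et al. [1, Theorem 2.4] show that inexact Newton steps on such a threshold converge regardless of the feasibility margin.

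Lemma 3 is an online version of their argument. What is added here is that a regret bound supplies the Newton step, that estimation errors can be absorbed in the count of steps, and that this count controls the strong metrics of all the iterates.

# 4 | The CPD-CFR Algorithm

Define cost $0$ as one minus the reward. Let $g_0^*:=\theta-r^*$ and $v^*:=\pi^{*\top}g_0^*=H-\mathrm{OPT}\ge0$. By (2.1),

$$R_T=\sum_{t=1}^T\big[\pi_t^\top g_0^*-v^*\big]^+.\tag{4.1}$$

The *Constrained Primal-Dual CFR* (CPD-CFR) algorithm maintains a guess $\alpha_0$ of $v^*$ and treats the indices $i=0,\dots,m$ alike.

## 4.1. Main Components

### 4.1.1. Estimators

Let $Y_{i,s}(\sigma)$ be the cost $i$ received at $\sigma$ in episode $s$, or zero if $\sigma$ is not visited. With $L:=\ln\big(2(m+1)dT^2/\delta\big)\ge1$, define entrywise

$$S_{i,t}:=\sum_{s<t}Y_{i,s},\qquad N_t:=1+\sum_{s<t}\pi_s,\qquad \underline g_{i,t}:=\frac{\big[S_{i,t}-2\sqrt{LS_{i,t}}\big]^+}{N_t}.$$

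### 4.1.2. Primal algorithm

The primal learner stores a nonnegative vector $Z_t$, with $Z_1=0$. It takes $\pi_t(\cdot\mid x)$ proportional to $Z_t(x,\cdot)$, or uniform if $Z_t(x,\cdot)=0$. Given a loss vector $\ell_t$, it computes from the leaves upwards

$$Q_t(x,a):=\ell_t(x,a)+\sum_{x'\in C(x,a)}\bar Q_t(x'),\qquad \bar Q_t(x):=\sum_a\pi_t(a\mid x)\,Q_t(x,a).$$

It then sets

$$z_t(x,a):=\bar Q_t(x)-Q_t(x,a),\qquad Z_{t+1}:=[Z_t+z_t]^+.\tag{4.2}$$

## 4.2. CPD-CFR implementation

Let $B:=H^2\sqrt{|A|T}$, and let $\mathbf e_0,\dots,\mathbf e_m$ be the unit vectors of $\mathbb R^{m+1}$. With the current value of $\alpha_0$, define

$$\mathcal L_t(\pi,\lambda):=\sum_{i=0}^m\lambda_i\big(\pi^\top\underline g_{i,t}-\alpha_i\big).$$

> **Algorithm 4.1** (CPD-CFR)
>
> Initialize $\alpha_0,U,n\leftarrow0$. For $t=1,\dots,T$:
>
> 1. Obtain $\pi_t$ from $Z_t$.
> 2. *Dual update.* Choose $\lambda_t\in\{\mathbf 0,\mathbf e_0,\dots,\mathbf e_m\}$ maximizing $\mathcal L_t(\pi_t,\cdot)$, and set $u_t:=\mathcal L_t(\pi_t,\lambda_t)$.
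> 3. *Primal update.* Apply (4.2) with $\ell_t:=\sum_{i=0}^m\lambda_{t,i}\,\underline g_{i,t}$.
> 4. *Threshold update.* Set $U\leftarrow U+u_t$ and $n\leftarrow n+\lambda_{t,0}$. If $U\ge7B$, set $\alpha_0\leftarrow\alpha_0+6B/\max\{1,n\}$ and reset $U,n\leftarrow0$.
> 5. Play $\pi_t$ and update the estimators.

Only the discovered part of the tree is stored. On a subtree that has never been visited, $\underline g$, $Q$ and $Z$ vanish, so the policy there has always been uniform. When $x$ is discovered, its counters are therefore $N_t(x,a)=1+(N_t(p_x)-1)/|A_x|$, with $N_t(\varnothing)=t$.

An episode takes $\mathcal O(m|X||A|)$ operations, as do the $m$ scalar products in the dual step of CPD-FTRL.

## 4.3. Theoretical Guarantees

The first lemma is the only probabilistic step. Define entrywise $\xi_t:=4\sqrt{L\theta/N_t}+4L/N_t$, and let $W:=12\sqrt{LHdT}+4Ld\log_2(1+T)$.

**Lemma 1.** *It always holds that $\sum_{t=1}^T\pi_t^\top\xi_t\le W$. Moreover, with probability at least $1-\delta$,*

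$$g_i^*-\xi_t\le\underline g_{i,t}\le g_i^*\qquad\forall t\in[T],\ i\in\{0,\dots,m\}.\tag{4.3}$$

**Lemma 2.** *If $0\le\ell_t\le\theta$ for all $t$, then $\sum_{t\in I}(\pi_t-\pi)^\top\ell_t\le B$ for every interval $I\subseteq[T]$ and every $\pi\in\Pi$.*

The resets in line 4 divide the episodes into $K$ nonempty *phases*. Let $v_k$ be the value of $\alpha_0$ used in phase $k$.

**Lemma 3.** *If (4.3) holds, then $v_k\le v^*$ for all $k\in[K]$, and $K\le2+\frac52\left(\ln T+\frac W{8B}\right)$.*

The theorem is stated for trees with at least two actions at each information set. This covers the scenario adopted in [11, Section 5.3.2], where the number of actions is fixed. Remark 1 extends it to every tree.

**Theorem 4.1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 4.1 satisfies*

$$\max\{R_T,V_T\}\le100\,\ln(eT)\sqrt{H|X||A|\,T\,\ln\frac{2(m+1)|X||A|T^2}{\delta}}.$$

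Since $\rho\le H$ and $m\ge1$, it holds that $H\le H^2m/\rho$. Theorem 4.1 therefore gives both bounds in (1.1).

## 4.4. Theoretical Analysis

### 4.4.1. High Confidence Bounds

*Proof of Lemma 1.* Fix $i,\sigma,t$, drop them from the notation, and let $M:=(N-1)g^*$. Given the past, $Y_s\in[0,1]$ has mean $\mu_s:=\pi_s(\sigma)g^*$, and $\sum_{s<t}\mu_s=M$.

For $|\beta|\le1$ it holds that $e^{\beta Y_s}\le1+(\beta+\beta^2)Y_s$, whose conditional mean is at most $e^{(\beta+\beta^2)\mu_s}$. Hence $\mathbb E\,e^{\beta(S-M)-\beta^2M}\le1$. By Markov's inequality, $\beta(S-M)\le\beta^2M+L$ except with probability $e^{-L}$.

Take a union bound over $i,\sigma,t$ and $\beta=\pm1/j$ with $j\in[T]$. With probability at least $1-\delta$, all the inequalities $|S-M|\le M/j+jL$ hold. The choice $j=\lfloor\sqrt{M/L}\rfloor+1\le T$ gives

$$|S-M|\le2\sqrt{LM}+L,\qquad\text{and in particular}\qquad\sqrt S\le\sqrt M+\sqrt L.$$

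If $S-2\sqrt{LS}=\sqrt S(\sqrt S-2\sqrt L)$ is positive, it is thus at most $(\sqrt M+\sqrt L)(\sqrt M-\sqrt L)\le M$. This proves $\underline g\le g^*$. In the other direction,

$$N\underline g\ge S-2\sqrt{LS}\ge M-4\sqrt{LM}-3L\ge Ng^*-4\sqrt{LN\theta}-4L,$$

because $Ng^*-L\le M\le N\theta$. This proves (4.3).

For the sum, note that $N_{t+1}-N_t=\pi_t\le1\le N_t$. Hence, entrywise,

$$\frac{\pi_t}{\sqrt{N_t}}\le3\big(\sqrt{N_{t+1}}-\sqrt{N_t}\big),\qquad\frac{\pi_t}{N_t}\le\log_2\frac{N_{t+1}}{N_t}.$$

Telescoping, and using $\sqrt N-1\le\sqrt{N-1}$, yields

$$\sum_{t=1}^T\pi_t^\top\xi_t\le12\sqrt L\sum_\sigma\sqrt{\theta(\sigma)\big(N_{T+1}(\sigma)-1\big)}+4Ld\log_2(1+T).$$

By (2.1), $\sum_\sigma\theta(\sigma)(N_{T+1}(\sigma)-1)=HT$. By Cauchy–Schwarz, the right-hand side is at most $W$. □

### 4.4.2. Primal Algorithm

*Proof of Lemma 2.* In $\pi^\top z_t$, the term $\pi(p_x)\bar Q_t(x)$ of each non-root $x$ appears once with each sign. Therefore

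$$\pi^\top z_t=\sum_{x\in C(\varnothing)}\bar Q_t(x)-\pi^\top\ell_t .$$

The left-hand side vanishes for $\pi=\pi_t$, so $\pi^\top z_t=(\pi_t-\pi)^\top\ell_t$ for every $\pi\in\Pi$.

Backward induction with (2.1) gives $0\le Q_t(x,a)\le(H-h(x)+1)\theta(x)$, so $|z_t(x,a)|\le H\theta(x)$. By the choice of $\pi_t$, the vectors $Z_t(x,\cdot)$ and $z_t(x,\cdot)$ are orthogonal. Thus

$$\|Z_{t+1}(x,\cdot)\|_2^2\le\|Z_t(x,\cdot)\|_2^2+|A|H^2\theta(x)^2,$$

and $Z_{t+1}\le H\sqrt{|A|T}\,\theta$ for all $t\in[T]$. Since $z_t\le Z_{t+1}-Z_t$ and $Z_t\ge0$, also $\sum_{t\in I}z_t\le H\sqrt{|A|T}\,\theta$. Taking the scalar product with $\pi$ and using $\pi^\top\theta=H$ concludes the proof. □

### 4.4.3. Regret and Violations

Assume (4.3). Then $0\le\ell_t\le\theta$ and $0\le u_t\le H\le B$. Let $I_k$ be the set of episodes in phase $k$, and define

$$\tau_k:=|I_k|,\qquad n_k:=\sum_{t\in I_k}\lambda_{t,0},\qquad W_k:=\sum_{t\in I_k}\pi_t^\top\xi_t.$$

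By line 4, $\sum_{t\in I_k}u_t$ is at most $8B$, and it is at least $7B$ when $k<K$. By line 2 and (4.3), $[\pi_t^\top g_i^*-\alpha_i]^+\le u_t+\pi_t^\top\xi_t$. Hence, with $\alpha_0=v_k$,

$$\sum_{t\in I_k}\big[\pi_t^\top g_i^*-\alpha_i\big]^+\le8B+W_k\qquad\forall i\in\{0,\dots,m\}.\tag{4.4}$$

*Proof of Lemma 3.* For $\varepsilon\ge0$, call a policy $\pi$ *$(v,\varepsilon)$-feasible* if $\pi^\top g_0^*\le v+\varepsilon$ and $\pi^\top g_i^*\le\alpha_i+\varepsilon$ for all $i\in[m]$. For such a policy and $t\in I_k$, (4.3) gives

$$u_t-(\pi_t-\pi)^\top\ell_t=\mathcal L_t(\pi,\lambda_t)\le\lambda_{t,0}(v-v_k)+\varepsilon.$$

Summing over a phase $k<K$ and applying Lemma 2 yields

$$6B\le n_k(v-v_k)+\tau_k\varepsilon.\tag{4.5}$$

First, apply (4.5) to $\pi^*$, which is $(v^*,0)$-feasible. It follows that $n_k\ge1$ and $v_{k+1}=v_k+6B/n_k\le v^*$. Since $v_1=0\le v^*$, the first claim holds.

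Second, for $2\le k<K$, apply (4.5) to the average of the policies of phase $k-1$. By (4.4), this average is $\big(v_{k-1},(8B+W_{k-1})/\tau_{k-1}\big)$-feasible. Since $v_{k-1}-v_k=-6B/n_{k-1}$, the result is

$$6B\left(1+\frac{n_k}{n_{k-1}}\right)\le8B\left(1+\frac{W_{k-1}}{8B}\right)\frac{\tau_k}{\tau_{k-1}}.$$

Using $1+y\ge2\sqrt y$ on the left and $1+y\le e^y$ on the right gives

$$\frac{\tau_k}{\sqrt{n_k}}\ge\frac32\,e^{-W_{k-1}/(8B)}\,\frac{\tau_{k-1}}{\sqrt{n_{k-1}}}.$$

For $k<K$ the ratio $\tau_k/\sqrt{n_k}$ lies in $[1,T]$, because $1\le n_k\le\tau_k\le T$. Multiplying the inequalities gives $(3/2)^{K-2}\le Te^{W/(8B)}$, which is also true if $K\le2$. The second claim follows from $\ln(3/2)>2/5$. □

*Proof of Theorem 4.1.* By Lemma 1, (4.3) holds with probability at least $1-\delta$. Sum (4.4) over the phases. For $i\in[m]$ this bounds $V_T$. For $i=0$ it bounds $R_T$, by (4.1) and $v_k\le v^*$. By Lemma 3,

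$$\max\{R_T,V_T\}\le8BK+W\le4W+20B\ln(eT).\tag{4.6}$$

It remains to simplify. With two or more actions at each information set, $|X|\ge2^H-1\ge H^3/5$, so $B\le\sqrt{5HdT}$. Both metrics are at most $HT$, so the term $b:=16Ld\log_2(1+T)$ of $4W$ may be replaced by

$$\min\{HT,b\}\le\sqrt{HTb}\le4\ln(eT)\sqrt{LHdT}.$$

The theorem follows from $48+4+20\sqrt5<100$. □

**Remark 1 (arbitrary trees).** Two actions per information set were needed only to obtain $|X|\ge H^3/5$. In an arbitrary tree, let $J:=\lceil H^3/|X|\rceil$ and $B:=H^2\sqrt{|A|JT}$. Run lines 1–4 $J$ times per episode with the same estimators, and play the average of the $J$ policies.

The proof of (4.6) applies to the $JT$ iterates, with $JW$ in place of $W$. By convexity of $[\cdot]^+$, the played policies satisfy $\max\{R_T,V_T\}\le4W+20(B/J)\ln(eJT)$, where $B/J\le\sqrt{HdT}$. Theorem 4.1 thus holds with $\ln(eJT)$ in place of $\ln(eT)$, at a cost of $\mathcal O(m|A|(|X|+H^3))$ operations per episode.

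# 5 | Comparison with CPD-FTRL

Assume $\rho>0$ and let $\Lambda:=(H+1)/\rho$. CPD-FTRL keeps three optimistic estimates:

- an upper bound $\overline r_t\in[0,2]$ on the mean reward per visit;
- lower bounds $\underline c_{i,t}$ on the mean costs per visit;
- lower bounds $\widetilde g_{i,t}$ on $g_i^*$, each equal to an empirical mean minus a Hoeffding radius $\widetilde\xi_t$.

It chooses $\lambda_{t,i}\in\{0,\Lambda\}$ to maximize $\lambda_{t,i}(\pi_t^\top\widetilde g_{i,t}-\alpha_i)$. Along the trajectory, it gives Adaptive FTRL the rewards

$$\frac{m\Lambda+f_t}{2m\Lambda+1},\qquad f_t:=\overline r_t-\sum_{i\in[m]}\lambda_{t,i}\Big(\underline c_{i,t}-\frac{\alpha_i}H\Big).\tag{5.1}$$

Where [11] prints two versions of a formula, the one used in its proofs (Lemmas 12 and 18) is followed.

## 5.1. A Corrected Bound

The next proof is the argument of [11, 12], with duality replaced by the usual mixture with a strictly safe policy.

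**Proposition 1.** *Suppose that the three confidence bounds are valid. Let $E_t$ be the largest error they make on the expected reward or on an expected cost of $\pi_t$. Let $\mathcal R$ be the regret of the primal learner against $\pi^*$ on the rewards (5.1). Then CPD-FTRL satisfies*

$$R_T+\frac{V_T}\rho\le(2m\Lambda+1)\Big(\mathcal R+\sum_{t=1}^TE_t\Big).$$

*Proof.* Let $\Delta_t:=\mathrm{OPT}-\pi_t^\top r^*$ and $w_t:=\max_{i\in[m]}[\pi_t^\top g_i^*-\alpha_i]^+$. If $\pi^\circ$ attains the margin $\rho$, then $(\rho\pi_t+w_t\pi^\circ)/(\rho+w_t)$ is safe. Its reward is at most $\mathrm{OPT}\le H$, which gives $\Delta_t+Hw_t/\rho\ge0$. Hence

$$[\Delta_t]^++w_t/\rho\le\Delta_t+\Lambda w_t.$$

Let $F_t(\pi)$ be the expected total of $f_t$ under $\pi$. By optimism, $F_t(\pi^*)\ge\mathrm{OPT}$. By optimism and the dual rule,

$$\lambda_{t,i}(\pi_t^\top g_i^*-\alpha_i)\ge\Lambda\big[\pi_t^\top\widetilde g_{i,t}-\alpha_i\big]^+\ge\Lambda\big[\pi_t^\top g_i^*-\alpha_i\big]^+-\Lambda E_t.$$

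Thus $F_t(\pi_t)\le\pi_t^\top r^*-\Lambda w_t+(2m\Lambda+1)E_t$, and so

$$\Delta_t+\Lambda w_t\le F_t(\pi^*)-F_t(\pi_t)+(2m\Lambda+1)E_t.$$

The differences $F_t(\pi^*)-F_t(\pi_t)$ sum to $(2m\Lambda+1)\mathcal R$, which proves the claim. □

Bounds of order $\sqrt T$ on the primal regret and on the summed radii thus give bounds of order $\sqrt T$ on both metrics. They do not give (1.1), for two reasons. The proof of [11, Lemma 18] moves the factor $2m\Lambda+1$ under a square root. Moreover, [11, Lemmas 19–21] treat the total mass of a sequence-form policy as $H$, whereas it can be $|X|$.

## 5.2. Lower Bounds

**Proposition 2.** *Let $H=m=1$, $A=\{1,2\}$ and $\delta=1/T$, with $T$ large and even.*

*(a) There is an instance with $|X|=\lceil\sqrt T\rceil$ and $\rho=1/8$ on which CPD-FTRL has $\mathbb EV_T\ge T/8$.*

*(b) There is an instance with $|X|=1$ and $\rho=T^{-1/4}$ on which CPD-FTRL has $\mathbb ER_T=\Omega(T^{3/4})$, when Adaptive FTRL uses the exploration parameter $\gamma=\Theta(\sqrt T)$ prescribed in [5, Theorem 5.1].*

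Bound (1.1) would give $\widetilde{\mathcal O}(T^{3/4})$ in case (a) and $\widetilde{\mathcal O}(T^{5/8})$ in case (b).

*Proof.* (a) Let $\theta(x_1)=1/2$, with the remaining mass spread over the other information sets, and let $\alpha_1=1/8$. All rewards and costs are zero, except for a cost of $1$ at $(x_1,2)$.

Every radius is at least $T^{-1/2}$, so $\pi_t^\top\widetilde g_{1,t}\le1-|X|/\sqrt T\le0$. Hence $\lambda_t=0$ throughout, and the costs never reach the primal learner. By symmetry $\mathbb E\pi_t(x_1,2)=1/2$, so each episode has expected cost $1/4$.

(b) Let action 1 have reward $1$ and action 2 have reward $0$. Let all costs be zero and $\alpha_1=\rho$. Again $\lambda_t=0$. The losses of Adaptive FTRL are $(\Lambda+1-\overline r_t)/(2\Lambda+1)$, and any two of them are within a factor $(\Lambda+1)/(\Lambda-1)\le1+2\rho$.

Adaptive FTRL maintains

$$P_0(a)=0,\qquad P_t(a)=P_{t-1}(a)+\frac{\mathbb 1\{a_t=a\}}{\pi_t(a)+\gamma/(1+P_{t-1}(a))}.$$

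Its loss estimates are these increments multiplied by the losses, and it favours the action with the smaller cumulative estimate. Therefore

$$\pi_{t+1}(2)<1/2\quad\Longrightarrow\quad(1+2\rho)P_t(2)\ge P_t(1).$$

Let $\bar R:=\mathbb ER_T=\sum_t\mathbb E\pi_t(2)$ and $\Gamma:=\gamma\log_2(1+T)$. Choose $t\in[T/2,T)$ with $\mathbb E\pi_{t+1}(2)\le2\bar R/T$. The premise above then fails with probability at most $4\bar R/T$.

Each play of action 1 raises $P=P_{s-1}(1)$ by some $D\le(1+P)/\gamma\le1+P$, and

$$1=\pi_s(1)D+\frac{\gamma D}{1+P}\le D+\gamma\log_2\frac{1+P+D}{1+P}.$$

The number $k$ of such plays up to time $t$ thus satisfies $k\le P_t(1)+\gamma\log_2(1+P_t(1))$. As $k\le T$, this implies $P_t(1)\ge k-\Gamma$. Since $\mathbb Ek\ge t-\bar R$, it follows that

$$(1+2\rho)\,\mathbb EP_t(2)\ge t-5\bar R-\Gamma.\tag{5.2}$$

On the other hand, let $y_s:=\sqrt{\pi_s(2)(1+P_{s-1}(2))/\gamma}$. The $s$-th increment of $P(2)$ has conditional mean $1-1/(1+y_s^2)$, so $\mathbb EP_s(2)\le s$. By Cauchy–Schwarz, $\frac1t\sum_{s\le t}\mathbb Ey_s\le\sqrt{\bar R/\gamma}$. Jensen's inequality then gives

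$$t-\mathbb EP_t(2)\ge\sum_{s\le t}\mathbb E(1+y_s)^{-2}\ge\frac T2\Big(1+\sqrt{\bar R/\gamma}\Big)^{-2}.$$

Together with (5.2), this yields

$$\frac T2\Big(1+\sqrt{\bar R/\gamma}\Big)^{-2}\le2\rho T+5\bar R+\Gamma.$$

If $\bar R=o(T^{3/4})$ along a subsequence, the left-hand side is $\omega(T^{3/4})$ and the right-hand side is $\mathcal O(T^{3/4})$, a contradiction. □

# 6 | Conclusions and future developments

## 6.1. Conclusions

The strong regret and violation rates stated in [11] are attained by an efficient primal-dual algorithm on unknown trees, with no dependence on $\rho$ and only logarithmic dependence on $m$. Once the reward is treated as a constraint, the proof reduces to one confidence bound, the analysis of regret matching, and inequality (4.5) applied to two policies.

## 6.2. Future Developments

Algorithm 4.1 traverses the whole discovered tree in each episode. It is not settled here whether the same guarantee can be obtained by updating only the sampled trajectory. Lemma 3 uses only convexity, optimistic linear estimates and an interval regret bound, so it may also be useful for CMDPs with many constraints.
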